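# Aggregating Demand Regions in Minisum Location with Closest Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility is to serve $n$ weighted, pairwise disjoint, compact convex regions of the plane, each at its closest point. We show that, under any norm, all but $O(\varepsilon^{-2/3}(\Gamma+\log(2/\varepsilon))^6)$ of the regions can be discarded, and the rest reweighted, so that the cost of every location is preserved within a factor $1\pm\varepsilon$. Here $\Gamma=\log(2+D/W^*)$, where $D$ is the largest diameter of a region and $W^*$ is the optimal mean travel distance. The exponent $2/3$ cannot be lowered, even for point customers and Euclidean distances. The result extends to a facility that is a convex $k$-gon of fixed orientation, provided the optimal cost is positive, at the price of a factor $k^2$ up to logarithms. Examples show that some dependence on $\Gamma$ and $k$ is necessary, and that the result fails for overlapping regions and in three dimensions.

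**Résumé**

Pour des régions de demande compactes, convexes et disjointes du plan, desservies par une installation ponctuelle, environ $\varepsilon^{-2/3}$ régions repondérées suffisent pour préserver partout la somme des distances à un facteur $1\pm\varepsilon$ près. Cette borne vaut pour toute norme, à des facteurs logarithmiques près en $1/\varepsilon$ et en $2+D/W^*$.

## 1 Introduction

Brimberg and Wesolowsky (2000, 2001) studied a minisum problem in which the customers are areas, and a shipment need only reach the closest point of each. In their Euclidean model the areas do not overlap, and the facility may itself be an area. Their key observation is that, to first order, a region acts on the facility as a fixed demand point would. This paper asks whether the analogy also holds globally. Does it take more regions than points to describe the cost of every possible site?

Replacing many customers by a few is known in location theory as aggregation; see Francis et al. (2009). A reweighted subset that preserves all costs within a factor $1\pm\varepsilon$ is also called a coreset (Har-Peled and Mazumdar (2004)). It can replace the original data whatever restrictions are later placed on the site. The closest earlier result is that of Afshani and Schwiegelshohn (2024). For point customers in the Euclidean plane, they showed that the best possible size is $\varepsilon^{-2/3}$, up to logarithmic factors.

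Less is known for extended customers. Har-Peled (2007) approximates sums of distances for shapes described by a fixed number of parameters. For distances to lines, with absolute error on a bounded set, the theory of zonoids gives the exponent $4/5$ (Bourgain et al. (1989), Matoušek (1996), Siegel (2023)). Huang et al. (2021) consider disjoint convex customers under the minimax criterion. We know of no earlier relative error bound for the minisum problem with arbitrary disjoint convex regions. Such regions may have any number of sides, and they may be long, thin and tightly packed.

We prove that these regions can nevertheless be aggregated at the same rate as points, apart from logarithmic factors in the accuracy and in the relative size of the regions. This holds for every norm, and for a convex polygonal facility with a fixed number of sides and positive optimal cost. The absence of overlap, which was a convenience in the original model, turns out to be decisive: without it, there are instances in which almost every customer must be kept.

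The outer scheme of the proof is established. Customers are removed by repeated partial colouring, as in Matoušek (1996), Siegel (2023), and Reis and Rothvoss (2026). Those of high sensitivity, in the sense of Langberg and Schulman (2010), are protected in each round. The new part is geometric, and shows that the vectors of distances to disjoint convex regions stay very close to a subspace of small dimension.

## 2 The Model

Let $\|\cdot\|$ be any norm on $\Re^2$, and let $|\cdot|$ be the Euclidean norm. By John's theorem, we may assume after a linear change of coordinates that $|x|\le\|x\|\le2|x|$. Unless stated otherwise, lengths in the proofs are Euclidean. We write $t_+=\max\{t,0\}$ and take $\log$ to base 2. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

The customers $A_1,\dots,A_n$, $n\ge2$, are nonempty, pairwise disjoint, compact convex sets. Their weights $w_i>0$ are scaled to sum to one. The cost of a facility at $x$ is

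$$W(x)=\sum_{i=1}^n w_id_i(x),\qquad d_i(x)=\min_{a\in A_i}\|x-a\|. \tag{1}$$

An *$\varepsilon$-aggregation* is a set of weights $\tilde w_i\ge0$, summing to one, whose cost function $\tilde W$ satisfies

$$|\tilde W(x)-W(x)|\le\varepsilon W(x),\qquad\forall x\in\Re^2. \tag{2}$$

Its *size* is the number of nonzero weights.

Let $x^*$ minimize $W$, and put $W^*=W(x^*)>0$. Let $D$ be the largest $\|\cdot\|$-diameter of a region, and define

$$\Gamma=\log(2+D/W^*).$$

For point customers, $\Gamma=1$. The triangle inequality gives $\big|d_i(x)-\|x-x^*\|\big|\le d_i(x^*)+D$, and hence

$$\sum_i w_i\big|d_i(x)-\|x-x^*\|\big|\le W^*+D,\qquad \|x-x^*\|\le2^\Gamma W(x). \tag{3}$$

It will be useful to view the regions from one side at a time. For a compact convex set $A$, let $b_A(s)=\max_{a\in A}(a_2-sa_1)$, and write $b_i$ for $b_{A_i}$. A *frame* consists of:

- an orthonormal coordinate system;
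- an interval of slopes $J=[s_-,s_+]\subset[-1,1]$, possibly a single point;
- a compact convex set $G$ in the strip $|x_1|\le1$, with $1/2\le b_G\le2$ on $J$.

In a given frame, define the *one-sided distance* $\varphi_i$ and the *roof* $\gamma_i$ of $A_i$ by

$$\varphi_i(x)=\max_{s\in J}\frac{(x_2-sx_1-b_i(s))_+}{b_G(s)},\qquad \gamma_i(\xi)=\min_{s\in J}\,(s\xi+b_i(s)). \tag{4}$$

The function $\varphi_i$ is 3-Lipschitz and vanishes on $A_i$. The roof is concave and 1-Lipschitz, and

$$\tfrac12(x_2-\gamma_i(x_1))_+\le\varphi_i(x)\le2(x_2-\gamma_i(x_1))_+. \tag{5}$$

Applying the minimax theorem to $x_2-tg_2-s(x_1-tg_1)-b_i(s)$, for $(s,g)\in J\times G$ and $t\ge0$, gives

$$\varphi_i(x)\le t\iff x-tg\text{ lies on or below the graph of }\gamma_i\text{ for some }g\in G. \tag{6}$$

Choose points $p_i,q_i\in A_i$ attaining $b_i(s_+)$ and $b_i(s_-)$, with $p_i=q_i$ if $s_-=s_+$. We call them the *tips* of $A_i$. The roof is the lower envelope of the upper supporting lines of $A_i$ with slopes in $J$. Its graph therefore consists of a ray of slope $s_+$ to the left of $p_i$, the upper boundary of $A_i$ from $p_i$ to $q_i$, and a ray of slope $s_-$ to the right of $q_i$.

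**Property 1** *There are $K=8$ frames, signs $e_j=\pm1$ and vectors $v_j$, all independent of $i$, whose one-sided distances satisfy*

$$d_i(x)=\sum_{j=1}^K e_j\varphi_i^j(x-v_j)=\max_{j}\varphi_i^j(x-v_j),\qquad\forall i,x. \tag{7}$$

**Proof:** Let $B$ be the unit ball of $\|\cdot\|$, and let $h_A$ denote the support function of a set $A$. By duality, $d_i(x)$ is the maximum over directions $u$ of

$$f(u)=\frac{(u\cdot x-h_{A_i}(u))_+}{h_B(u)}.$$

For $t>0$, the vectors with $u\cdot x-h_{A_i}(u)\ge th_B(u)$ form a closed convex cone containing no line. Thus the set of directions with $f\ge t$ is empty, or is an arc of angle less than $\pi$.

Cut the circle of directions into closed pieces of angle at most $\pi/2$. A nonempty arc of angle less than $\pi$ meets exactly one more piece than the number of cut points it contains. Integrating over $t$, we find that $\max f$ equals the sum of the maxima of $f$ on the pieces, minus the sum of its values at the cut points.

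Each of these terms has the form (4), with $G=B$, once the middle of the piece, or the cut point, is rotated to the upward direction. Four pieces suffice, and we take $v_j=0$. □

We keep $K$ and the $v_j$ as parameters, since an area facility will require other values.

Weights will be changed by means of Theorem 4 of Lovett and Meka (2015), in the numbering of the arXiv version. Letting its tolerance tend to zero gives the following statement. If $z_1,\dots,z_P\in\Re^I$ and $c_1,\dots,c_P\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le|I|/16$, then some $y\in[-1,1]^I$ has at least $|I|/2$ entries equal to $\pm1$ and satisfies $|y\cdot z_j|\le c_j|z_j|$ for all $j$.

**Property 2** *Let $z_1,\dots,z_P\in\Re^I$, and let $V$ be a subspace of dimension at most $|I|/32$. There is a vector $y\in[-1,1]^I$, orthogonal to $V$, with at least $|I|/4$ entries equal to $-1$ and*

$$|y\cdot z_j|\le4\sqrt{\ln(32P)}\ \mathrm{dist}(z_j,V),\qquad\forall j.$$

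**Proof:** Use threshold zero for a basis of $V$, and threshold $4\sqrt{\ln(32P)}$ for the components of the $z_j$ orthogonal to $V$. Replace $y$ by $-y$ if necessary. □

The aggregation procedure can now be outlined. The choices in steps 2 and 3 are specified in Properties 8 and 9.

**Algorithm 1** {Reduction to size $m$}

Step 1: Discard the regions of weight zero, and let $N$ be the number remaining. If $N\le m$, STOP.

Step 2: Bound the share of the total cost that each region can have. Let $I$ consist of the $\lceil N/2\rceil$ regions with the smallest bounds.

Step 3: Choose a subspace $V\subset\Re^I$ that contains $(w_i)_{i\in I}$ and is close to the vectors $(w_id_i(x))_{i\in I}$ at a finite set of test locations $x$.

Step 4: Obtain $y$ from Property 2. Set $w_i\leftarrow(1+y_i)w_i$ for $i\in I$, and return to step 1. □

Each round preserves the total weight and removes at least one eighth of the regions. The error depends on how well $V$ can be chosen.

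## 3 Approximation Properties

Call a set of vectors *$(m,\eta)$-flat* if all of them are within Euclidean distance $\eta$ of one subspace of dimension at most $m$. When flat sets are united, added, or joined on disjoint blocks of coordinates, the dimension bounds add. The errors combine by taking the maximum, the sum, or the square root of the sum of squares, respectively.

In Properties 3 to 7 the frame is fixed, $I$ is a nonempty set of regions, and $\varphi_I(x)=(\varphi_i(x))_{i\in I}$. We let $M\ge1$ be a real parameter and put $\lambda=\log(2+M)$.

We begin with regions far from the facility. The choice of scale in the proof is related to Dudley's (1974) approximation of convex sets by polytopes.

**Property 3** *Let $Q=[-\frac12,\frac12]^2$. There is a space $F$ of functions on $Q$, of dimension at most $CM\lambda$, such that every $\varphi_i$ with $\varphi_i(0)\ge20$ is uniformly within $C\lambda/M$ of a member of $F$.*

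**Proof:** Put

$$u(s)=\frac{(-s,1)}{b_G(s)},\qquad f_x(s)=u(s)\cdot x-\frac{b_i(s)}{b_G(s)}.$$

These functions are Lipschitz in $s$. We have $|u|\le3$, and $0<|u'|\le8$ almost everywhere. Let $\tau(s)=u'(s)/|u'(s)|$, and let $\mu$ be the image under $\tau$ of the measure $|u'(s)|\,ds$. Then $\mu$ has total mass at most 16 and does not depend on the region.

For $t>0$ the set $\{s:f_x(s)\ge t\}$ is an interval, because $b_i$ and $b_G$ are convex. In particular, $U=\{s\in J:f_0(s)\ge\varphi_i(0)-12\}$ is an interval. If $|x|\le2$, then $|f_x-f_0|\le6$, so $f_x$ is positive on $U$ and attains its maximum over $J$ there. It follows that $f_x$ is first nondecreasing and then nonincreasing on $U$. Therefore

$$\varphi_i(x)=f_x(\min U)+\int_U(\ell_s(x))_+\,|u'(s)|\,ds, \tag{8}$$

where $\ell_s(x)=f_x'(s)/|u'(s)|$ has the form $\tau(s)\cdot x-\beta(s)$. The first term in (8) is affine in $x$.

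We claim that, for $x\in Q$ and interior points $s<s'$ of $U$ at which the derivatives exist,

$$|\ell_s(x)|,\ |\ell_{s'}(x)|\le\eta\ \Longrightarrow\ |\tau(s)-\tau(s')|\le2\eta. \tag{9}$$

Otherwise, let $e$ be the unit vector along $\tau(s')-\tau(s)$. Since $\tau(s')\cdot e=-\tau(s)\cdot e=|\tau(s')-\tau(s)|/2$, we obtain $\ell_s(x+e)<0<\ell_{s'}(x+e)$. This contradicts the shape of $f_{x+e}$.

For a unit vector $\tau$, let $\mu(\tau,r)$ be the mass within distance $r$ of $\tau$. Let $\theta(\tau)$ be the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ such that

$$\theta\,\mu(\tau,4\theta)\le1/M. \tag{10}$$

As $\theta(\tau)\ge1/(32M)$, at most $C\lambda$ values occur.

Consider $\ell(x)=\tau\cdot x-\beta$ with $|\beta|\le1$, and put $\theta=\theta(\tau)$. Write $(\tau,\beta)$ as a convex combination of the eight corners of its cube in the grid $\theta\mathbb Z^3$. This gives $\ell=\sum_\nu\alpha_\nu\ell^\nu$, with $|\ell^\nu-\ell|\le2\theta$ on $Q$. The function $\sum_\nu\alpha_\nu(\ell^\nu)_+$ is within $2\theta$ of $\ell_+$, and equals it wherever $|\ell|\ge2\theta$. Let $F$ be spanned by the affine functions and all the $(\ell^\nu)_+$ arising in this way. If $|\beta|>1$, then $\ell_+$ is already affine on $Q$.

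Make this replacement under the integral in (8), and fix $x\in Q$ and a value of $\theta$. Only those $s$ with $|\ell_s(x)|<2\theta$ contribute to the error. By (9), their directions are within $4\theta$ of one another. By (10), their total contribution is at most $2/M$. Summing over $\theta$ gives the error bound.

It remains to count dimensions. If $\theta(\tau)=\theta<1$, maximality gives $\mu(\tau,8\theta)>1/(2\theta M)$. A set of such directions with mutual distances greater than $16\theta$ thus has at most $32\theta M$ members. Hence all these directions lie in at most $C\theta M$ grid squares. For each square there are at most $C/\theta$ grid values of $\beta$. Each $\theta<1$ therefore contributes at most $CM$ functions, and $\theta=1$ contributes at most $C$. □

The next result admits regions that pass near the facility. This is the first use of disjointness.

**Property 4** *Let $Q$ be an axis-parallel square of side $r$. Suppose that no region in $I$ has a tip within distance $150r$ of its center. There is a subspace of dimension at most $CM\lambda$ that approximates every $\varphi_I(x)$, $x\in Q$, within $Cr\lambda/M$ in each coordinate.*

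**Proof:** By translation and scaling, take $Q=[-\frac12,\frac12]^2$. If $\gamma_i(0)\ge1$, then $\varphi_i=0$ on $Q$. If $\gamma_i(0)<-40$, then Property 3 applies by (5). Expanding the approximating functions in a basis of $F$ gives the required subspace for these coordinates.

For each remaining region, $\varphi_i\le82$ on $Q$, and $|\gamma_i|\le123$ on the window $T=[-83,83]$. Suppose two such roofs differ by at most $\delta$ on $T$. For $x\in Q$ and $t=\varphi_i(x)$, the point $x-tg$ in (6) lies over $T$. Lowering it by $\delta$ puts it on or below the other roof. By (6) and (4), the two one-sided distances then differ by at most $2\delta$ on $Q$.

No tip lies over $T$, since $83^2+123^2<150^2$. Over $T$, each roof is therefore part of its left ray, part of its right ray, or part of the boundary of its region. The left rays are parallel, so they can be split by height into $\lceil M\rceil$ groups, within which they differ by at most $C/M$. The same holds for the right rays.

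In the third case, the set between the roof and its chord over $T$ is contained in $A_i$. These sets are disjoint and span the window, so they are stacked one above another. Split them into $\lceil M\rceil$ groups in which $\gamma_i(-83)+\gamma_i(83)$ varies by at most $492/M$. The lowest and highest chords of a group then differ by at most $492/M$ throughout $T$. Every roof of the group, except the highest, lies between these two chords.

For each group, add to the subspace its indicator vector and the unit vector of its highest member. □

Tips are handled by subdividing the square.

**Property 5** *If $X$ has diameter at most $R$, then $\varphi_I(X)$ is*

$$\big(CM\lambda^2,\ CR\lambda^{3/2}\sqrt{|I|}/M\big)\text{-flat}.$$

**Proof:** Enclose $X$ in an axis-parallel square $Q_0$ of side $R$, and quarter it repeatedly to depth $h=\lceil\log M\rceil$. Call a region *close* to a square $Q$, of side $r_Q$, if it has a tip within $150r_Q$ of the center. Let $I_Q$ consist of the regions that are close to every proper ancestor of $Q$, but not to $Q$.

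If $Q\ne Q_0$ and $i\in I_Q$, a tip of $A_i$ is within $301r_Q$ of the center of $Q$. Hence $\varphi_i\le Cr_Q$ on $Q$, and each region belongs to at most $C$ of the sets $I_Q$ at any one depth. Define

$$M_{Q_0}=M,\qquad M_Q=M\,\frac{r_Q}{R}\sqrt{\frac{|I_Q|}{|I|}}\quad(Q\ne Q_0).$$

At each depth $\sum r_Q^2=R^2$, so the Cauchy–Schwarz inequality gives $\sum M_Q\le CM$.

If $M_Q\ge1$, apply Property 4 to $I_Q$ with parameter $M_Q$. If $0<M_Q<1$, use the zero subspace. In either case the Euclidean error on the block $I_Q$, for $x\in Q$, is at most

$$Cr_Q\lambda\sqrt{|I_Q|}/M_Q\le CR\lambda\sqrt{|I|}/M.$$

The sum of all these subspaces has dimension at most $CM\lambda^2$.

Given $x\in X$, choose nested squares $Q_0\supset\dots\supset Q_h$ containing it. The set $I$ is the disjoint union of $I_{Q_0},\dots,I_{Q_h}$ and a remainder. The regions in the remainder are close to $Q_h$, so they satisfy $\varphi_i(x)\le CR/M$. Adding the squared errors of these $h+2$ blocks completes the proof. □

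Property 5 measures the error against the diameter of $X$. This is not enough for (2), because a set on which the cost is small may be very long. The following fact about roofs overcomes the difficulty.

**Property 6** *Let $\gamma=\min_{i\in I}\gamma_i$. There are $\alpha\le\beta$ and $i_0\in I$ such that $\gamma$ is affine on $(-\infty,\alpha]$ and on $[\beta,\infty)$, while over $(\alpha,\beta)$ its graph lies in $A_{i_0}$. Moreover, $\gamma$ is the minimum of at most three of the $\gamma_i$.*

**Proof:** If $s_-=s_+$, the roofs are parallel lines and the result is immediate. Otherwise, the concave function $\gamma$ has slope $s_+$ on a maximal ray $(-\infty,\alpha]$, and slope $s_-$ on a maximal ray $[\beta,\infty)$. On these rays it coincides with roofs minimizing $b_i(s_+)$ and $b_i(s_-)$, respectively.

Suppose $\alpha<\xi<\beta$ and $\gamma_i(\xi)=\gamma(\xi)$. A supporting line of $\gamma_i$ at $\xi$ also supports $\gamma$, so its slope is strictly between $s_-$ and $s_+$. Hence $(\xi,\gamma(\xi))$ is between the tips of $A_i$, and belongs to $A_i$. The graph over $(\alpha,\beta)$ is connected and is covered by finitely many disjoint closed regions. It therefore lies in a single $A_{i_0}$, and $\gamma=\gamma_{i_0}$ there. □

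**Property 7** *Let $X$ have diameter at most $R$, and let $0<\rho\le R$. If $\varphi_i\le\rho$ on $X$ for every $i\in I$, then $\varphi_I(X)$ is*

$$\big(CM\lambda^2\log(2R/\rho),\ C\rho\lambda^{3/2}\sqrt{|I|}/M\big)\text{-flat}.$$

**Proof:** Take $\gamma$ and $i_0$ from Property 6. One dimension accounts for coordinate $i_0$ exactly, so we need only consider $I'=I\setminus\{i_0\}$, assumed nonempty. Let $\bar\gamma=\min_{i\in I'}\gamma_i$.

Applying Property 6 to both $\gamma$ and $\bar\gamma$ cuts the line into at most five intervals. On each of them there is an affine function $\ell$ with

$$\gamma\le\ell\le\bar\gamma. \tag{11}$$

This is clear if $\gamma$ or $\bar\gamma$ is affine there. Otherwise, take the chord of $\bar\gamma$. The set between that chord and the graph of $\bar\gamma$ lies in a region other than $A_{i_0}$. It thus misses the graph of $\gamma$, which must lie below the chord.

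Fix one interval, and shorten it to an interval $T$ of length at most $R$ without losing any point of $X$ over it. If $x_1\in T$ and $x_2\le\ell(x_1)$, then $\varphi_{I'}(x)=0$. By (5) and (11), the other points of $X$ over $T$ lie in the band

$$0\le x_2-\ell(x_1)\le2\rho.$$

Let $s_0\in J$ be the slope of $\ell$. By halving toward the two ends, cover $T$ with at most two intervals of length at most $8\rho$, and at most $C\log(2R/\rho)$ intervals $[\xi-a,\xi+a]$ such that $a\ge2\rho$ and $[\xi-2a,\xi+2a]\subset T$. Over an interval of the first kind the band has diameter at most $C\rho$, and Property 5 applies.

Consider a point $x$ of the band over an interval of the second kind. For $i\in I'$, $s\in J$ and $\zeta\in T$, (11) gives $b_i(s)\ge\ell(\zeta)-s\zeta$. Choosing $\zeta=x_1\pm a$, we obtain

$$x_2-sx_1-b_i(s)\le2\rho-a|s-s_0|.$$

We may therefore restrict the maximum in (4) to $|s-s_0|\le2\rho/a$. Now change variables by

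$$x_1=\xi+az_1,\qquad x_2=\ell(x_1)+2\rho z_2,\qquad s=s_0+2\rho s'/a,$$

and put $G'=\{(2\rho g_1/a,\ g_2-s_0g_1):g\in G\}$. The new slopes lie in $[-1,1]$, the set $G'$ lies in the required strip, and $b_{G'}(s')=b_G(s)$. We thus have a frame in the $z$-plane.

The images of the regions are still disjoint and convex, and their one-sided distances at $z$ equal $\varphi_i(x)/(2\rho)$. As $z$ ranges over $[-1,1]\times[0,1]$, Property 5 gives the required error with dimension $CM\lambda^2$. Taking the union over all the pieces proves the result. □

Next we bound the share of the cost that a region can have. The peeling argument is due to Varadarajan and Xiao (2012); Property 6 makes it available here. In the next two results $N\ge2$ is the current number of regions, $W$ and $\Gamma$ refer to the current weights, and $L=\Gamma+\log N$.

**Property 8** *There are numbers $\sigma_i\ge w_i$ with $\sum_i\sigma_i\le CKL^2$ and $w_id_i(x)\le\sigma_iW(x)$ for all $i$ and $x$.*

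**Proof:** By (3),

$$w_id_i(x)\le\big(w_id_i(x^*)/W^*+2^\Gamma w_i\big)W(x).$$

For the regions with $w_i\le2^{-\Gamma}/N$, these coefficients sum to at most 2. Split the other regions into at most $L+1$ classes, within which the weights differ by a factor of at most 2.

Fix a class and one of the $K$ frames. Remove a batch of at most three regions that determine the minimum of the roofs, and repeat until the class is exhausted. If region $i$ is in batch $g$, then by (5), at every point, each of the first $g$ batches has a member whose one-sided distance is at least $\varphi_i/4$. Using (7), we find

$$w_i\varphi_i^j(x-v_j)\le(8/g)\,W(x).$$

The coefficients $8/g$ sum to at most $C\log N$ over the class. For each region, add its coefficients from the $K$ frames. Finally, increase the coefficient of every region by $w_i$. □

**Property 9** *There is an absolute constant $C_1$ with the following property. If $\eta=C_1K^3L^9N^{-3/2}\le1$, then one round of Algorithm 1 can be carried out so as to give an $\eta$-aggregation of size at most $7N/8$.*

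**Proof:** Let $I$ consist of the $\lceil N/2\rceil$ regions with the smallest $\sigma_i$. They satisfy $w_i\le\sigma_i\le\sigma$, where $\sigma=CKL^2/N$. Put

$$z(x)=(w_id_i(x))_{i\in I},\qquad M=\frac{cN}{KL^5},$$

with $c$ a small constant chosen below. If $C_1$ is large enough, then $1\le M\le N$, and so $\lambda\le CL$.

Consider the levels $t=2W^*,4W^*,\dots$, ending with the first level $t_{\max}\ge N^2(W^*+D)$. There are at most $CL$ of them. By (3), the set $X_t=\{x:W(x)\le t\}$ has diameter at most $R=2^{\Gamma+1}t$.

For integers $0\le g<\lceil\Gamma\rceil$, let $I_g=\{i\in I:\sigma2^{-g-1}<w_i\le\sigma2^{-g}\}$. On $X_t$, these regions satisfy

$$\varphi_i^j(x-v_j)\le d_i(x)\le\sigma t/w_i\le2^{g+1}t.$$

Apply Property 7 to them with $\rho=2^{g+1}t$. The rest of $I$ forms a last class, with $w_i\le\sigma2^{-\Gamma}$, to which we apply Property 5. For every class and frame, the vectors $(w_i\varphi_i^j(x-v_j))_{i\in I_g}$, $x\in X_t$, are then

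$$\big(CML^3,\ C\sigma tL^{3/2}\sqrt{|I_g|}/M\big)\text{-flat}.$$

Join the classes, and add the $K$ terms of (7). Let $V$ be spanned by the resulting subspaces for all levels, together with $(w_i)_{i\in I}$. Then $\dim V\le CKL^5M\le|I|/32$ for small $c$, and

$$\mathrm{dist}(z(x),V)\le\frac{CK\sigma tL^{3/2}\sqrt N}{M}\le CK^3L^{17/2}N^{-3/2}\,t,\qquad x\in X_t. \tag{12}$$

As test locations, take a maximal $t/N^2$-separated subset of each $X_t$. Their total number $P$ is at most $CL(2^\Gamma N^2)^2$, so $\ln(32P)\le CL$. Obtain $y$ from Property 2. The change in cost is $y\cdot z(x)$, which is a 2-Lipschitz function of $x$. Hence (12) gives

$$|y\cdot z(x)|\le CK^3L^9N^{-3/2}\,t,\qquad\forall x\in X_t.$$

If $W(x)\le t_{\max}$, some level satisfies $t/2\le W(x)\le t$, and the required bound follows. If $W(x)>t_{\max}$, we use $\sum_{i\in I}y_iw_i=0$ and (3) to obtain $|y\cdot z(x)|\le W^*+D\le W(x)/N^2$. □

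We can now prove the main result.

**Theorem 1** *Let $0<\varepsilon<1$. For any norm on $\Re^2$ and any positively weighted, pairwise disjoint, compact convex regions, problem (1) has an $\varepsilon$-aggregation of size at most*

$$C\,\varepsilon^{-2/3}\big(\Gamma+\log(2/\varepsilon)\big)^6.$$

**Proof:** Put $\Lambda=\Gamma+\log(K/\varepsilon)$, and run Algorithm 1 with $m=\lceil C_0K^2\varepsilon^{-2/3}\Lambda^6\rceil$, where $C_0\ge2$ is a large constant.

Suppose that the relative errors of the rounds so far sum to at most $\varepsilon/2$. The current optimal cost is then at least $W^*/2$, so the current value of $\Gamma$ exceeds the original by at most 1. For $N>m$ it follows that

$$L\le C\Lambda(\log C_0)\big(1+\log(N/m)\big).$$

The number $\eta$ in Property 9 is therefore at most

$$C\varepsilon\,C_0^{-3/2}(\log C_0)^9\,\big(1+\log(N/m)\big)^9(m/N)^{3/2}. \tag{13}$$

At most six rounds have $N$ in any one range $(2^jm,2^{j+1}m]$. For large $C_0$, the bounds (13) thus sum to at most $\varepsilon/2$. By induction, Property 9 applies in every round. The final ratio $\tilde W/W$ lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. Setting $K=8$ gives the stated size. □

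The same weights serve for every set of permitted sites, convex or not. A best permitted site for $\tilde W$ has true cost at most $(1+\varepsilon)/(1-\varepsilon)$ times that of any other permitted site.

## 4 Area Facility

Now let the facility occupy $x+S$, where $S$ is a convex polygon with $k$ vertices and fixed orientation. A segment or a point is allowed, with $k=2$ or $k=1$. The closest distance becomes

$$d_i(x)=\min_{z\in S,\ a\in A_i}\|x+z-a\|.$$

As Brimberg and Wesolowsky (2001) observed, this is the distance from $x$ to an enlarged area, namely $A_i'=\{a-z:a\in A_i,\ z\in S\}$. Let $D$ now denote the largest $\|\cdot\|$-diameter of an $A_i'$. If $W^*>0$, define $\Gamma$ as before; then (3) remains valid.

The enlarged areas may overlap, so Theorem 1 cannot be applied to them. However, their distances can still be expressed through the original regions.

**Property 10** *For the area facility, (7) holds with $K\le2k+8$, where the $\varphi_i^j$ are one-sided distances to the disjoint regions $A_i$.*

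**Proof:** Apply the proof of Property 1 to $A_i'$. Cut the circle at the four coordinate directions and at the outer edge normals of $-S$. This gives at most $k+4$ pieces. On each piece, and at each cut point, $h_{-S}(u)=u\cdot v_j$ for a single vertex $v_j$ of $-S$. There we have $u\cdot x-h_{A_i'}(u)=u\cdot(x-v_j)-h_{A_i}(u)$, as required. □

**Theorem 2** *Let the norm, the regions and $\varepsilon$ be as in Theorem 1. If the facility is a convex $k$-gon of fixed orientation and $W^*>0$, there is an $\varepsilon$-aggregation of size at most*

$$C\,k^2\varepsilon^{-2/3}\big(\Gamma+\log(2k/\varepsilon)\big)^6.$$

**Proof:** The proofs of Properties 8 and 9 and Theorem 1 use the $d_i$ only through (3), (7), and the fact that they are 1-Lipschitz for $\|\cdot\|$. They therefore apply with the value of $K$ in Property 10. □

A large facility may touch all the customers at once, so that $W^*=0$. An absolute error bound is available in that case as well, and it does not involve $\Gamma$.

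**Theorem 3** *In the setting of Theorem 2, allow $W^*=0$, and let $\Omega$ be a set of sites of $\|\cdot\|$-diameter at most $R$, where $R>0$. There are nonnegative weights summing to one, at most $Ck^{4/3}\varepsilon^{-2/3}\log^3(2k/\varepsilon)$ of them nonzero, such that $|\tilde W-W|\le\varepsilon R$ on $\Omega$.*

**Proof:** In each round let $I$ consist of the $\lceil N/2\rceil$ lightest regions, so that $w_i\le2/N$ on $I$. Apply Property 5 to each term of (7), with $M=cN/(K\log^2N)$. We have $M\ge1$ as long as $N$ exceeds the stated size, with $C$ large.

After adjoining $(w_i)_{i\in I}$, we obtain a subspace of dimension at most $|I|/32$. Its distance from $(w_id_i(x))_{i\in I}$ is at most $CK^2R(\log N)^{7/2}N^{-3/2}$ for $x\in\Omega$. Apply Property 2 on an $R/N^2$-net of $\Omega$ with at most $CN^4$ points. The cost changes by at most $CK^2R(\log N)^4N^{-3/2}$ on $\Omega$.

Summing over the rounds as in (13), the error on reaching size $m$ is at most $CK^2R(\log m)^4m^{-3/2}$. This is at most $\varepsilon R$ for the stated size. □

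## 5 Limits to Aggregation

The following examples show that the exponent and the main assumptions are needed. Part (i) is known up to logarithmic factors from Afshani and Schwiegelshohn (2024); a short proof is included for completeness.

**Theorem 4** *Let distances be Euclidean.*

*(i) For every small $\varepsilon$, there is an instance with point customers and a point facility in which every $\varepsilon$-aggregation has size at least $c\varepsilon^{-2/3}$.*

*(ii) For every $n\ge2$, there is an instance with $n$ disjoint segments, a point facility and $\Gamma\le Cn$, in which every $\frac12$-aggregation has size $n$.*

*(iii) For every $k\ge6$, there is an instance with $k+1$ point customers, a regular $k$-gon as facility and $\Gamma\le C\log k$, in which every $\frac12$-aggregation has size at least $k$. The same holds for a point facility with $k+1$ overlapping convex regions in $\Re^2$, or with $k+1$ disjoint convex regions in $\Re^3$.*

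**Proof:** For convenience, the weights are given before they are scaled to sum to one.

(i) Place $q^2$ customers of weight 1 on a grid of spacing $1/q$ in the unit square. Suppose one is discarded. Put $y_i=w_i-\tilde w_i$, and let $p$ be a customer at which $|y_i|$ attains its maximum $Y\ge1$.

Take the horizontal fourth difference of $W-\tilde W$ centered at $p$, with coefficients $1,-4,6,-4,1$ and step $s\le1/(4q)$. The customer at $p$ contributes $4sY$ in absolute value. A customer at distance $r$ contributes at most $CYs^4/r^3$, and the sum of $r^{-3}$ over the other customers is at most $Cq^3$. For $s=c/q$ with $c$ small, the fourth difference is at least $2s$ in absolute value.

Hence $|W-\tilde W|\ge s/8$ at one of the five points, where $W\le3q^2$. The relative error is at least $cq^{-3}$. Taking $q$ to be a small multiple of $\varepsilon^{-1/3}$ proves (i).

(ii) Let $A_i=[0,i]\times\{i\delta\}$ and $w_i=10^i$, where $\delta=10^{-3n}$. Since $d_1+d_2\ge\delta$, we have $\Gamma\le Cn$.

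Put $F(\xi)=\sum_iw_i(\xi-i)_+$, and define $\tilde F$ in the same way. At $(\xi,0)$ with $\xi\ge0$, the costs $W$ and $\tilde W$ are within $0.01$ of $F$ and $\tilde F$. If $\tilde w_i=0$, then $\tilde F$ is affine and nonnegative on $[i-1,i+1]$, so $\tilde F(i+1)\le2\tilde F(i)$. With (2) and $\varepsilon=\frac12$, this gives $F(i+1)\le6F(i)+1$. But $F(i+1)\ge\max\{10F(i),10\}$, a contradiction.

(iii) Let $S$ be centered at the origin, with inradius 1 and outer unit normals $u_1,\dots,u_k$. Put $\delta=k^{-3}$. Place a customer of weight 1 at each point $(1-\delta)u_j$, and customer 0, of weight $k^{-6}$, at $(10,0)$. Since $d_0+d_1\ge1$ everywhere, $\Gamma\le C\log k$.

We have $\cos(2\pi/k)\le1-8/k^2$. Hence, for $|x|\le2\delta$, the facility covers customer $j\ge1$ exactly when $-u_j\cdot x\le\delta$. At $x=0$ only customer 0 is uncovered, and $8\le d_0\le9$. A $\frac12$-aggregation must therefore have $\tilde w_0\le2k^{-6}$.

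At $x^j=-\delta u_j/\cos(2\pi/k)$, only customers 0 and $j$ are uncovered, with $d_0\le10$ and $d_j\ge8k^{-5}$. If $\tilde w_j=0$, then

$$\tilde W(x^j)\le21k^{-6}<4k^{-5}\le W(x^j)/2,$$

which contradicts (2).

The enlarged areas $A_i'$ give the same cost function for a point facility. To make them disjoint in $\Re^3$, lift $A_i'$ to height $ik^{-10}$. This does not decrease $W^*$. It raises the costs at the locations used above by at most $2k^{-8}$, so the bound on $\tilde w_0$ and the displayed inequalities still hold. □

## 6 Conclusions

For one facility in the plane, disjoint convex demand regions can be aggregated almost as efficiently as demand points. Under any norm, about $\varepsilon^{-2/3}$ reweighted regions reproduce the whole cost surface with relative error $\varepsilon$, apart from logarithmic factors in the accuracy and in the relative size of the regions. The same exponent holds for a convex polygonal facility with a fixed number of sides and positive optimal cost. It is the best possible exponent in the Euclidean case.

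The results bound the size of the aggregated problem; no running time is claimed for Algorithm 1. The factor $k^2$ and the sixth power of the logarithmic term are not claimed to be optimal. Improving these factors, finding a fast construction, and treating nonconvex regions are natural next questions.
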